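# CONVERGENCE OF FRANK–WOLFE ITERATES: DIFFERENTIABLE CONVEX SETS AND ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a weakly compact convex set in a Banach space. We determine when the iterates of the Frank–Wolfe method on $A$ converge for every convex objective with Lipschitz derivative. For open-loop step sizes such as $2/(n+2)$, with the method stopped if it reaches a solution, this happens if and only if $A$ is an ellipsoid (an affine image of a Hilbert ball) or a strictly convex planar set. On every other set, some $C^\infty$ convex objective makes the iterates diverge even weakly, however ties are broken. We also treat objectives whose infimum over $A$ exceeds their unconstrained infimum. If $A$ lies in no closed hyperplane, the iterates converge in norm for all such objectives if and only if $A$ is differentiable in the sense of Zheng. This second characterization holds for open-loop steps, short steps, and exact line search.

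**Key words.** Frank–Wolfe method, differentiable convex set, well-posedness, ellipsoid, shadow boundary

**AMS subject classifications.** 90C25, 49K40, 52A20, 46C15

## 1. Introduction

Throughout, $X$ is a real Banach space and $A\subset X$ is nonempty, convex, and weakly compact. We write $\mathfrak F(X)$ for the convex functions $f:X\to\mathbb R$ with Lipschitz Fréchet derivative. The subclass $\mathfrak F^\infty(X)$ consists of the convex $C^\infty$ functions whose derivative of each positive order is bounded. The Frank–Wolfe method [6] solves

$$\mathcal P_A(f)\qquad\qquad \text{minimize } f(x)\quad\text{subject to } x\in A$$

by solving a sequence of linear problems over $A$.

**Definition 1.1.** A *Frank–Wolfe sequence* for $f\in\mathfrak F(X)$ starts at some $x_0\in A$ and satisfies

$$s_n\in\operatorname*{argmin}_{s\in A}\langle f'(x_n),s\rangle,\qquad x_{n+1}=x_n+\gamma_n(s_n-x_n).$$

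If the gap $G_n:=\langle f'(x_n),x_n-s_n\rangle$ vanishes, that is, if $x_n$ solves $\mathcal P_A(f)$, the sequence *stops* and remains at $x_n$. The step sizes follow one of three rules.

- (O) *Open loop* [5]: the $\gamma_n$ are prescribed, with $0<\gamma_0\le1$, $0<\gamma_n<1$ for $n\ge1$, $\gamma_n\to0$, and $\sum\gamma_n=\infty$.
- (S) *Short step:* $\gamma_n=\min\{1,G_n/(L\|s_n-x_n\|^2)\}$, where $L>0$ is any Lipschitz constant of $f'$.
- (E) *Exact line search:* $x_{n+1}$ minimizes $f$ on $[x_n,s_n]$.

Under each rule, $f(x_n)\to\min_Af$. The behavior of $\{x_n\}$ itself is more delicate. Xu [13] obtains weak convergence for strictly convex objectives and norm convergence for uniformly convex ones. Dunn [4] analyzed the case where $f'$ at the solution defines a well-posed linear problem, and obtained the rate $o(1/n)$; see also Pokutta [9] for compact sets. In the opposite direction, Bolte, Combettes, and Pauwels [2] constructed divergent sequences for the three types of rule on particular planar sets. These results do not say which sets admit divergence.

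Zheng [14] answered the corresponding question for arbitrary minimizing sequences. Let $\mathfrak C(X|A)$ be the class of continuous convex $f$ with $\inf_Af>\inf_Xf$. Call $A$ *differentiable* if its support function $\sigma_A$ is Fréchet differentiable on $X^*\setminus\{0\}$. By [14, Theorem 4.4], all minimizing sequences of all $f\in\mathfrak C(X|A)$ converge exactly when $A$ is differentiable. The derivative of $\sigma_A$ is the map that solves the linear problems in Definition 1.1, which suggests two questions.

(Q1) Is differentiability still necessary if only the Frank–Wolfe sequences are required to converge?

(Q2) On which sets do Frank–Wolfe sequences converge for *every* $f\in\mathfrak F(X)$?

Well-posedness cannot answer (Q2), since on any set with more than one point some objectives have many minimizers. The answer involves the following sets.

**Definition 1.2.** The set $A$ is an *ellipsoid* if $A=c+T(B_H)$, where $c\in X$, $B_H$ is the closed unit ball of a Hilbert space $H$, and $T:H\to X$ is bounded, linear, and injective. Points and segments are included. The set $A$ is a *strictly convex planar set* if it is two-dimensional and its relative boundary contains no segment.

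Our principal result, Theorem 5.3, shows that for any fixed rule (O) the following statements are equivalent:

(i) All Frank–Wolfe sequences of all $f\in\mathfrak F(X)$ converge in norm.

(ii) All Frank–Wolfe sequences of all $f\in\mathfrak F^\infty(X)$ converge weakly.

(iii) $A$ is an ellipsoid or a strictly convex planar set.

Thus, from dimension three on, smoothness and strong convexity of $A$ do not prevent divergence. It occurs on bodies arbitrarily close to the Euclidean ball, and on the unit ball of $\ell_p^3$ for every $p\ne2$.

Theorem 5.4 answers (Q1) affirmatively, for all three rules, when $A$ lies in no closed hyperplane. For such sets it also shows that differentiability is necessary for short steps to achieve the rate $o(1/n)$ throughout $\mathfrak F(X)\cap\mathfrak C(X|A)$.

Section 2 collects the tools. Sections 3 and 4 construct divergent sequences, first from slices that do not shrink and then from shadow boundaries that are not planar. Section 5 contains the characterizations.

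## 2. Preliminaries

For $u\in X^*$ and $\varepsilon\ge0$, put

$$A_u(\varepsilon):=\{x\in A:\langle u,x\rangle\le\min_Au+\varepsilon\},\qquad A_u:=A_u(0).$$

We call $u$ *well posed* if $\operatorname{diam}A_u(\varepsilon)\to0$ as $\varepsilon\to0^+$. The closed ball with center $x$ and radius $r$ is $B(x,r)$. We use three known results.

**Lemma 2.1** ([14, Proposition 3.6 and Theorem 4.4]). *The set $A$ is differentiable if and only if every nonzero $u\in X^*$ is well posed. In that case every minimizing sequence of $\mathcal P_A(f)$ converges in norm, for each $f\in\mathfrak C(X|A)$.*

**Lemma 2.2** (Lindenstrauss, Troyanski, Bourgain; see [1, Chapter 5]). *For a weakly compact convex set, the well-posed functionals form a dense $G_\delta$ subset of $X^*$.*

The *shadow boundary* of a convex body $K\subset\mathbb R^3$ in a given direction consists of the points of $K$ that the projection along that direction maps to the boundary of the image of $K$.

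**Lemma 2.3** (Blaschke's characterization; see [7, section 12.2] and [10]). *A compact strictly convex body in $\mathbb R^3$ is an ellipsoid if each of its shadow boundaries lies in a plane.*

No symmetry or smoothness is assumed in Lemma 2.3. We also need an elementary fact: if $a_n\ge0$, $\gamma_n\in[0,1]$, and $\sum\gamma_n=\infty$, then

$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\varepsilon_n\ \text{ and }\ \limsup\varepsilon_n\le0\quad\Longrightarrow\quad a_n\to0.\tag{2.1}$$

The next lemma is standard.

**Lemma 2.4.** *For every Frank–Wolfe sequence, $h_n:=f(x_n)-\min_Af\to0$. Under (S) or (E), as long as the sequence has not stopped,*

$$h_n-h_{n+1}\ge\tfrac12\min\Big\{h_n,\ \frac{h_n^2}{L\|s_n-x_n\|^2}\Big\}.\tag{2.2}$$

*Proof.* Convexity gives $G_n\ge h_n$, and

$$f(x_n+\gamma(s_n-x_n))\le f(x_n)-\gamma G_n+\tfrac L2\gamma^2\|s_n-x_n\|^2 .$$

Under (O), apply (2.1). Substituting the short step gives (2.2) under (S), and hence under (E). Since $A$ is bounded, (2.2) forces $h_n\to0$. ∎

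Fix a convex $\chi\in C^\infty(\mathbb R)$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. For $\delta>0$ put

$$\chi_\delta(t):=\delta\chi(t/\delta),\qquad M_\delta(a,b):=b+\chi_\delta(a-b).$$

This is the usual regularized maximum. It is convex, smooth, and nondecreasing in each variable. It lies between $\max\{a,b\}$ and $\max\{a,b\}+\delta$, and equals $\max\{a,b\}$ when $|a-b|\ge\delta$.

Given integers $0=N_0<N_1<\cdots$, we call $I_j:=\{n:N_{j-1}\le n<N_j\}$ the $j$th *block*. The following lemma lets us change the objective from one block to the next. The idea of building counterexamples from nested sublevel sets is taken from Bolte and Pauwels [3]. We prescribe less than they do, which allows a short construction.

**Lemma 2.5.** *Let $\{w_n\}$ lie in a compact set $Q\subset\mathbb R^2$, and let $\Phi_j\in\mathfrak F^\infty(\mathbb R^2)$ satisfy*

$$\Phi_j(w_n)>0\quad(n\in I_j),\qquad \Phi_j(w_n)\le0\quad(n\ge N_j).\tag{2.3}$$

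*Then there are $F\in\mathfrak F^\infty(\mathbb R^2)$ and $\lambda_j>0$ such that $\nabla F(w_n)=\lambda_j\nabla\Phi_j(w_n)$ for all $j$ and all $n\in I_j$.*

*Proof.* Choose $\delta_j>0$ with $\Phi_j(w_n)\ge5\delta_j$ for $n\in I_j$. Let $\mathcal K_j$ consist of the nonnegative $\psi\in\mathfrak F^\infty(\mathbb R^2)$ such that $\psi\le\delta_j$ on $Q$ and the derivatives of orders $1,\dots,j$ are bounded by $1$. Define

$$R_j\psi:=M_{\delta_j}(\Phi_j-2\delta_j,\psi).$$

For $\psi\in\mathcal K_j$, this is a nonnegative member of $\mathfrak F^\infty(\mathbb R^2)$. It equals $\Phi_j-2\delta_j$ near $w_n$ for $n\in I_j$, and it equals $\psi$ near $w_n$ for $n\ge N_j$.

The values of $R_j\psi$ on $Q$ and its derivatives of orders $1,\dots,j$ are bounded independently of $\psi\in\mathcal K_j$. So for $j\ge2$ there is $\varepsilon_j>0$ such that $T_j:=\varepsilon_jR_j$ maps $\mathcal K_j$ into $\mathcal K_{j-1}$. Put $\varepsilon_1=1$, $T_1=R_1$, and $F_m:=T_1\cdots T_m(0)$. Then

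$$\nabla F_m(w_n)=\varepsilon_1\cdots\varepsilon_j\nabla\Phi_j(w_n)\qquad(n\in I_j,\ j\le m).$$

For $m\ge k$ we have $F_m\in T_1\cdots T_k(\mathcal K_k)$. By the chain rule, the $k$th derivatives of the $F_m$ are therefore bounded uniformly in $m$. Their values on $Q$ are also uniformly bounded. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly with all derivatives, and its limit is the required $F$. ∎

## 3. Slices and divergent sequences

In this section, $u\in X^*$ is **nonconstant on $A$ and not well posed**. After scaling and translating, $\|u\|=1$ and $0\in A_u$. Thus $u\ge0$ on $A$. Put $D:=1+\operatorname{diam}A$.

**Lemma 3.1.** *There is $c>0$ with the following property. For every $\eta>0$ there are a unit functional $v$ and functionals $p,p'\in B(u,\eta)$ having unique minimizers $s,s'$ on $A$, such that $\langle v,s-s'\rangle\ge c$. If $A_u$ is not a singleton, $v$ can be chosen independent of $\eta$.*

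*Proof.* Choose $c>0$ with $\operatorname{diam}A_u(\varepsilon)>3c$ for all $\varepsilon>0$, and also for $\varepsilon=0$ if $A_u$ is not a singleton. Let $t=\eta/2$. Take $a,a'\in A_u(tc/2)$ and a unit $v$ with $\langle v,a-a'\rangle\ge3c$. If $A_u$ is not a singleton, fix $a,a'\in A_u$ and $v$ once for all.

By Lemma 2.2, there is a well-posed $p$ within $\min\{t,tc/(2D)\}$ of $u-tv$. Its minimizer $s$ satisfies $\langle p,s-a\rangle\le0$, whence

$$t\langle v,a-s\rangle\le tc/2+\langle u,a-s\rangle\le tc .$$

Similarly, some $p'$ near $u+tv$ has a unique minimizer $s'$ with $\langle v,s'-a'\rangle\le c$. The conclusion follows. ∎

Fix $\theta:=1/(16\max\{1,\|\chi''\|_\infty\})$. Given numbers $1=m_0\ge m_1\ge\cdots>0$, define

$$\lambda_j:=\theta(m_j/2)^j,\qquad\eta_j:=\lambda_jm_j/(64D).\tag{3.1}$$

**Lemma 3.2.** *Let $\{x_n\}\subset A$ be such that $\langle u,x_n\rangle$ decreases and*

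$$\langle u,x_{N_j-1}-x_{N_j}\rangle\ge m_j\qquad(j\ge1).\tag{3.2}$$

*Let $p_j\in B(u,\eta_j)$. Then there is $f\in\mathfrak F^\infty(X)\cap\mathfrak C(X|A)$ with $1$-Lipschitz derivative such that $f\ge u$, $f(0)=0$, and*

$$f'(x_n)=(1+\lambda_j)p_j\qquad(n\in I_j).$$

*Proof.* Put $\mu_j:=\lambda_j-\lambda_{j+1}\in[\lambda_j/2,\lambda_j]$, and

$$q_j:=\frac{(1+\lambda_j)p_j-(1+\lambda_{j+1})p_{j+1}}{\mu_j},\qquad t_j:=\langle u,x_{N_j}\rangle+\frac{m_j}2 .$$

Then $\|q_j-u\|\le8\eta_j/\lambda_j=m_j/(8D)$. Consequently $\langle q_j,x_n\rangle-t_j$ is at least $3m_j/8$ for $n<N_j$, and at most $-3m_j/8$ for $n\ge N_j$. Define

$$f(x):=\langle u,x\rangle+\sum_{j\ge1}\mu_j\,\chi_{m_j/4}\big(\langle q_j,x\rangle-t_j\big).$$

Each term of the series is convex and nonnegative, and vanishes at $0$. For $k\ge1$, the $k$th derivative of the $j$th term has norm at most $\lambda_j2^k(4/m_j)^{k-1}\|\chi^{(k)}\|_\infty$. By (3.1) these bounds are summable in $j$, and for $k=2$ their sum is at most $1$. Thus $f\in\mathfrak F^\infty(X)$ and $f'$ is $1$-Lipschitz.

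For $n\in I_i$, telescoping gives $f'(x_n)=u+\sum_{j\ge i}\mu_jq_j=(1+\lambda_i)p_i$. Finally, $0$ minimizes $f$ on $A$ and $f'(0)=u\neq0$, so $f\in\mathfrak C(X|A)$. ∎

**Proposition 3.3.** *Suppose that $u$ is nonconstant on $A$ and not well posed, and fix one of the rules (O), (S), (E). Then there are $f\in\mathfrak F^\infty(X)\cap\mathfrak C(X|A)$ and $x_0\in A$ such that the following statements hold (with $L=1$ under (S)):*

(i) *No Frank–Wolfe sequence starting at $x_0$ converges in norm.*

(ii) *If $A_u$ is not a singleton, none converges weakly.*

(iii) *Under (S), $\liminf nh_n>0$.*

*Proof.* In Cases 1–4 we construct the sequence block by block and obtain $f$ from Lemma 3.2.

Suppose the sequence is known up to $N=N_{j-1}$, with $a:=\langle u,x_N\rangle>0$. We first choose $m_j\le\min\{m_{j-1},a\}$ as specified below. Lemma 3.1 with $\eta=\eta_j$ then offers two functionals. We select one as $p_j$ and denote its minimizer by $s$. Since $\langle p_j,s\rangle\le0$,

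$$0\le\langle u,s\rangle\le\eta_jD\le a/2.\tag{3.3}$$

During the block we move toward $s$, so that

$$x_n=s+\rho_n(x_N-s),\qquad\rho_n:=\prod_{N\le k<n}(1-\gamma_k).$$

Unless stated otherwise, we select $p_j$ so that $|\langle v,s-x_N\rangle|\ge c/2$, and let $N_j$ be the first index with $\rho_{N_j}\le1/2$. Then

$$|\langle v,x_{N_j}-x_{N_{j-1}}\rangle|\ge c/4,\qquad\langle u,x_{N_j-1}-x_{N_j}\rangle\ge\gamma_{N_j-1}\,a/4.\tag{3.4}$$

If the steps are smaller than $1$, then $\langle u,x_n\rangle$ decreases and stays positive. Once (3.2) is verified, Lemma 3.2 makes $\{x_n\}$ the unique Frank–Wolfe sequence from $x_0$. It never stops, because $f(x_n)\ge\langle u,x_n\rangle>0$. The first inequality in (3.4) then gives (i) and (ii).

*Case 1: rule (O) with $\gamma_0<1$.* Start at any $x_0\in A$ with $\langle u,x_0\rangle>0$. The $N_j$ are known in advance, so we may set $m_j:=\min\{m_{j-1},\gamma_{N_j-1}a/4\}$. This gives (3.2).

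*Case 2: rule (O) with $\gamma_0=1$.* By Lemma 2.2, choose $p_0$ with both $p_0$ and $-p_0$ well posed, and so close to $-u$ that its minimizer $x_1$ has $\langle u,x_1\rangle>0$. Let $x_0$ be its maximizer, and put $\omega(x):=\langle p_0,x_0-x\rangle$. Then $\omega\ge0$ on $A$ and $\omega(x_1)>0$. There is also $\beta>0$ with $\omega(x)\ge\beta$ whenever $x\in A$ and $\|x-x_0\|\ge c/2$.

Carry out Case 1 from $x_1$ with steps $\gamma_1,\gamma_2,\dots$, but in odd blocks select $p_j$ so that $\|s-x_0\|\ge c/2$. Call the resulting objective $f$. The even blocks still give divergence.

At the end of each odd block, $\omega\ge\beta/2$. In every block, $\rho_n\ge\frac12\inf_{k\ge1}(1-\gamma_k)>0$. It follows that $4\delta:=\inf_{n\ge1}\omega(x_n)>0$.

For large $R$, the functional $q:=p_0-f'(x_0)/R$ satisfies $\langle q,x_0-x_n\rangle\ge3\delta$ for all $n\ge1$. Put

$$\tilde f(x):=f(x)+R\chi_\delta\big(\langle q,x-x_0\rangle+3\delta/2\big).$$

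Then $\tilde f'(x_0)=Rp_0$, and $\tilde f=f$ near each $x_n$ with $n\ge1$. So $\{x_n\}_{n\ge0}$ is the unique Frank–Wolfe sequence of $\tilde f$ from $x_0$. We have $\tilde f\ge u$ and, by Lemma 2.4, $\tilde f(x_n)\to0$. Any weak cluster point $z$ therefore satisfies $\tilde f(z)=\langle u,z\rangle=0$. Hence $\tilde f'(z)=u$, and $\tilde f\in\mathfrak C(X|A)$.

*Case 3: rule (S).* Start with $0<\langle u,x_0\rangle\le c^2/48$, and set $m_j:=\min\{m_{j-1},a^2/(8D^2)\}$. In the $j$th block, compute the short steps from the functional $(1+\lambda_j)p_j$. We have

$$G:=(1+\lambda_j)\langle p_j,x_N-s\rangle\in[a/2,3a],\qquad d:=\|s-x_N\|\in[c/2,D].$$

While $\rho_n>1/2$, the step is $\gamma_n=G/(\rho_nd^2)$, and

$$a/(2D^2)\le\gamma_n\le24a/c^2\le1/2 .$$

So the block is finite, and (3.4) gives (3.2).

Write $y_n:=\langle u,x_n\rangle$. Within the block $y_n\ge a/2$, so $\gamma_n\le48y_n/c^2$. Since $y_{n+1}\ge(1-\gamma_n)y_n$,

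$$\frac1{y_{n+1}}\le\frac{1+2\gamma_n}{y_n}\le\frac1{y_n}+\frac{96}{c^2}.$$

As $h_n\ge y_n$, this proves (iii).

*Case 4: rule (E) with $A_u=\{0\}$.* Start with $\langle u,x_0\rangle>0$, and take $N_j=j$ and $m_j:=\min\{m_{j-1},a/2\}$. Select $p_j$ so that $\|s\|\ge c/2$, and put $x_j:=s$. Then $0<\langle u,x_j\rangle\le a/2$, so (3.2) holds. Moreover,

$$\langle p_{j+1},x_j-x_{j-1}\rangle\le-a/2+\eta_{j+1}D<0 .$$

For the function of Lemma 3.2, $x_j$ is therefore the unique minimizer on $[x_{j-1},x_j]$, as (E) requires. A norm limit of $\{x_j\}$ would lie in $A_u=\{0\}$, which is impossible since $\|x_j\|\ge c/2$ for $j\ge1$.

*Case 5: rule (E) with $A_u$ not a singleton.* Take a continuous affine function $\xi$ with $\xi(A_u)=[-3,3]$, and an even nonnegative $\psi\in\mathfrak F^\infty(\mathbb R)$ vanishing exactly on $[-1,1]$. Let $f:=u+\psi\circ\xi$. A point of $A_u$ with $\xi=0$ minimizes $f$ on $A$, and $f'=u$ there. So $f\in\mathfrak C(X|A)$.

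By weak compactness, choose $0<\varepsilon<\psi'(2)$ such that $|\xi|\le7/2$ on $A_u(\varepsilon\sup_A|\xi|)$. Write $\xi_n=\xi(x_n)$ and $y_n=\langle u,x_n\rangle$, and consider the conditions

$$|\xi_n|>1,\qquad|\psi'(\xi_n)|\le y_n\le\varepsilon.\tag{3.5}$$

The planar set $(\xi,u)(A)$ contains a neighborhood of $(1,y)$ for all small $y>0$. Hence some $x_0$ satisfies (3.5). It suffices to show that (3.5) persists and that $\xi_n$ changes sign at every step.

Suppose $\xi_n>1$, the other case being symmetric, and put $t:=\psi'(\xi_n)>0$. The point $s_n$ minimizes $u+t\xi$, so

$$0\le\langle u,s_n\rangle\le t(-3-\xi(s_n)).$$

By the choice of $\varepsilon$, we get $-7/2\le\xi(s_n)\le-3$, and then $\langle u,s_n\rangle\le y_n/2$. Parametrize $[s_n,x_n]$ by $\xi$. Along this segment $u$ has a slope $k\in(0,\varepsilon)$, and $f$ has derivative $k+\psi'(\xi)$. Thus $\xi_{n+1}\in(-2,-1)$ and $|\psi'(\xi_{n+1})|=k$. Finally,

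$$k\le\langle u,s_n\rangle+k(\xi_{n+1}-\xi(s_n))=y_{n+1}\le y_n .$$

So (3.5) holds at $n+1$. ∎

## 4. Shadow boundaries and divergent sequences

On a strictly convex body in $\mathbb R^3$, every nonzero functional is well posed, so a different mechanism is needed.

It is known that the method can stall at a nonoptimal point when the objective is nonsmooth [8]. We use such stalls temporarily. Each one pulls the iterates toward a chord joining two points of a shadow boundary. If that boundary is not planar, two such chords pass over the same point at different heights. The task is to alternate between the two heights while keeping a single convex objective.

**Proposition 4.1.** *Let $K\subset\mathbb R^3$ be a compact strictly convex body that is not an ellipsoid, and fix a rule (O). Then there are $f\in\mathfrak F^\infty(\mathbb R^3)$ and $x_0\in K$ whose Frank–Wolfe sequence is unique, never stops, and diverges.*

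*Proof.* *Step 1: two families of chords.* By Lemma 2.3, we may use coordinates $x=(w,\tau)\in\mathbb R^2\times\mathbb R$ in which the vertical shadow boundary $\Gamma$ is not planar. The projection $Q$ of $K$ onto the $w$-plane is a strictly convex body. Exactly one point of $K$ lies over each point of $\partial Q$, so $\Gamma$ is the graph of a continuous function on $\partial Q$.

For $g\in\mathbb R^2\setminus\{0\}$, let $\pi(g)$ be the minimizer of $\langle g,\cdot\rangle$ on $Q$. The map $\pi$ is continuous and onto $\partial Q$. A *step with gradient $g$* means the step of size $\gamma_n$ from $x_n=(w_n,\tau_n)$ toward the point of $\Gamma$ over $\pi(g)$. That point is the unique minimizer of $(g,0)$ on $K$.

For $b\in\operatorname{int}Q$ and a unit vector $g$, take the chord of $Q$ through $b$ orthogonal to $g$. Lift its endpoints to $\Gamma$ and join them by a segment. Let $H(b,g)$ be the height of this segment over $b$. It depends continuously on $b$.

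Choose four noncoplanar points of $\Gamma$. Their projections form a convex quadrilateral whose diagonals cross in $\operatorname{int}Q$, while the lifted diagonals do not meet. Hence there are unit vectors $g^+,g^-$, a closed disc $V\subset\operatorname{int}Q$, and numbers $\tau^-<\tau^+$ with

$$H(b,g^-)<\tau^-<\tau^+<H(b,g^+)\qquad(b\in V).\tag{4.1}$$

For $g\in\{g^+,g^-\}$, use orthonormal coordinates $w=(\xi,y)$ with $y=\langle g,w\rangle$. Then $Q$ is described by $\alpha(y)\le\xi\le\beta(y)$, where $\alpha$ is strictly convex and $\beta$ is strictly concave. In particular, $\beta-\alpha$ has a unique maximizer.

Replace $V$ by a smaller disc missing the two corresponding longest chords. After changing the signs of $g^\pm$ if necessary, the right derivatives satisfy

$$\beta'(y)-\alpha'(y)>0\qquad((\xi,y)\in V)\tag{4.2}$$

for both choices of $g$. These derivatives are bounded on $V$.

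*Step 2: histories and fans.* A *history* consists of points $x_0,\dots,x_N\in K$, blocks $I_1,\dots,I_k$ with $N_k=N$, and functions $\Phi_1,\dots,\Phi_k\in\mathfrak F^\infty(\mathbb R^2)$. We require (2.3) for all indices $n\le N$, and that the step from $x_n$ have gradient $\nabla\Phi_j(w_n)$ for $n\in I_j$. By convexity and (2.3),

$$\langle\nabla\Phi_j(w_n),w_n-w_{N_j}\rangle>0\qquad(n\in I_j),\tag{4.3}$$

so these gradients are nonzero.

The *room* of a history is $U:=\bigcap_j\{\Phi_j\le0\}$. A new block may be appended provided that its points project into $U$, and that its function is positive at the points of the block and nonpositive at the resulting final point.

Let $b\in\operatorname{int}V$, and let $C\subset\mathbb R^2$ be a closed convex cone with nonempty interior. A *fan at $(b,C)$* is a sequence of histories, indexed by $m$, such that:

- their lengths tend to infinity;
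- the projections $w^m$ of their final points tend to $b$;
- for some $r>0$ independent of $m$, the $m$th room contains $w^m+(C\cap B(0,r))$.

One fan *continues* another if each of its histories extends a history of the other. Put $C_g:=\{e:\langle g,e\rangle\le0\}$.

*Step 3: straight motion.* Consider a fan at $(b,C)$ and a vector $g$ with $e:=\pi(g)-b\in\operatorname{int}C$. We claim that, for every sufficiently small $t>0$, it is continued by a fan at $(b+te,C_g)$.

Choose $\kappa>0$ with $B(e,2\kappa)\subset C$. Let $t\in(0,1)$ satisfy $t(|e|+2\kappa)<r$ and $b+te\in\operatorname{int}V$. For large $m$, the vector $e^m:=\pi(g)-w^m$ lies in $B(e,\kappa)$, and $\langle g,e^m\rangle<0$.

Append steps with gradient $g$ to the $m$th history. The projections of the new points have the form $w^m+t'e^m$, with $t'$ increasing strictly from $0$ toward $1$. End the block at the first value $t^m\ge t$, and put $\hat w^m:=w^m+t^me^m$. Since $\gamma_n\to0$ and the lengths tend to infinity, $t^m\to t$.

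For large $m$, the old room contains $w^m+t'B(e,2\kappa)$ for all $t'\in[0,t^m]$. It therefore contains the new projections and the disc $B(\hat w^m,t\kappa)$. The function $\Phi(w):=\langle g,w-\hat w^m\rangle$ makes the block admissible, and the new room contains $\hat w^m+(C_g\cap B(0,t\kappa))$. This proves the claim.

*Step 4: turning.* Every fan at $(b,C)$ can be continued, for any prescribed unit vector $g$, by a fan at $(b',C_g)$ for some $b'\in\operatorname{int}V$.

Indeed, a ray from $b$ with direction in $\operatorname{int}C$ meets $\partial Q$ at a point $\pi(g_0)$ with $|g_0|=1$. On the unit circle, $\langle g',\pi(g')-b\rangle$ is bounded above by a negative constant, and $\pi$ is uniformly continuous. So there are unit vectors $g_0,g_1,\dots,g_k=g$ with

$$\langle g_{i-1},\pi(g_i)-b\rangle<0\qquad(1\le i\le k).$$

These inequalities persist when $b$ moves slightly. Apply Step 3 successively to $g_0,\dots,g_k$, with small values of $t$.

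*Step 5: zigzag motion.* Let $g\in\{g^+,g^-\}$ and $b=(\xi_b,y_b)\in\operatorname{int}V$. With $\alpha',\beta'$ evaluated at $y_b$, define

$$\ell_1(w):=(\xi-\xi_b)-\alpha'\cdot(y-y_b),\qquad\ell_2(w):=-(\xi-\xi_b)+\beta'\cdot(y-y_b).$$

Their minimizers on $Q$ are the left and right endpoints $\pi_1,\pi_2$ of the chord $\{y=y_b\}$. Put $\Delta:=\ell_1-\ell_2$. Then $\Delta(\pi_1)<0<\Delta(\pi_2)$ and $|\Delta(\pi_i)|\le2\operatorname{diam}Q$.

Take a history of length $N$ with $y(w_N)>y_b$, where $N\ge1$ if $\gamma_0=1$. Continue its points indefinitely, using the gradient $\nabla\ell_1$ when $\Delta(w_n)\ge0$ and $\nabla\ell_2$ otherwise. Then

$$y(w_{n+1})-y_b=(1-\gamma_n)(y(w_n)-y_b)>0,$$

$$|\Delta(w_{n+1})|\le\max\{(1-\gamma_n)|\Delta(w_n)|,\ 2\gamma_n\operatorname{diam}Q\}.$$

Both quantities tend to zero. Since $\Delta=2(\xi-\xi_b)-(\alpha'+\beta')(y-y_b)$, we obtain $w_n\to b$ and

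$$|w_n-b|\le\Lambda\Big(|w_N-b|+\sup_{k\ge N}\gamma_k\Big)\qquad(n\ge N),\tag{4.4}$$

where $\Lambda$ is independent of $b\in V$ and of the history. The distance from $x_n$ to the lifted chord also tends to zero. Therefore $\tau_n\to H(b,g)$.

Suppose that the room $U$ of the history satisfies

$$w_n\in U\quad(n\ge N),\qquad b\in\operatorname{int}U.\tag{4.5}$$

We show that the history then has extensions forming a fan, with final heights tending to $H(b,g)$.

Let $\Psi:=\max\{\ell_1,\ell_2\}$. By (4.2), $\Psi(w_n)\ge\frac12(\ell_1+\ell_2)(w_n)>0$, while $\Psi(w_n)\to0$. Hence infinitely many $N'>N$ satisfy

$$\Psi(w_{N'})<\Psi(w_n)\qquad(N\le n<N').$$

For each such $N'$, put $\Psi_\delta:=M_\delta(\ell_1+2\delta,\ell_2)$. Take $\delta>0$ so small that these finitely many inequalities hold for $\Psi_\delta$, and that $\Delta(w_n)<-3\delta$ whenever $N\le n<N'$ and $\Delta(w_n)<0$. Then $\nabla\Psi_\delta(w_n)$ is exactly the gradient used at step $n$. So $\Phi:=\Psi_\delta-\Psi_\delta(w_{N'})$ makes $\{N,\dots,N'-1\}$ an admissible block.

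By monotonicity of $M_\delta$, the new room contains $U\cap(w_{N'}+C)$, where

$$C:=\{e:\langle\nabla\ell_1,e\rangle\le0,\ \langle\nabla\ell_2,e\rangle\le0\}.$$

By (4.2) the two gradients are linearly independent, so $C$ has nonempty interior. Since $w_{N'}\to b\in\operatorname{int}U$, the extensions with large $N'$ form a fan at $(b,C)$. By (4.1), we may assume that all their final heights exceed $\tau^+$ if $g=g^+$, and are below $\tau^-$ if $g=g^-$.

*Step 6: the induction.* To begin, take $g=g^+$ and any $b\in\operatorname{int}V$.

- If $\gamma_0<1$, use the history of length zero with $w_0=\pi(-g)$. Its room is $\mathbb R^2$.
- If $\gamma_0=1$, take $w_0=\pi(g)$ and one step with $\Phi_1=\bar y-y$, where $y(w_0)<\bar y<y_b$. Then $w_1=\pi(-g)$, and the room is $\{y\ge\bar y\}$.

In both cases (4.5) holds, and Step 5 yields a first fan.

Now suppose that Step 5 has produced a fan using one of $g^\pm$, and let $g$ be the other. By Step 4, continue it by a fan at $(b',C_g)$, with some radius $r$. Select a history of this fan, of length $N$, and put $b:=w_N-\eta g$.

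If the history is far enough along the fan and $\eta>0$ is small, then $b\in\operatorname{int}V$, and $b$ is interior to the half-disc $w_N+(C_g\cap B(0,r))$. The zigzag toward $b$ stays in that half-disc, by (4.4) and because $y(w_n)$ decreases. So (4.5) holds, and Step 5 gives a new fan, all of whose members extend the selected history.

The successively selected histories thus extend one another. Their union is an infinite sequence satisfying (2.3), with $\tau_n>\tau^+$ infinitely often and $\tau_n<\tau^-$ infinitely often. Take $F$ from Lemma 2.5 and put $f(w,\tau):=F(w)$. By (4.3), every gap is positive. Each linear subproblem has a unique solution, namely the point used in the construction. Hence $\{x_n\}$ is the unique Frank–Wolfe sequence of $f$ from $x_0$, and it diverges. ∎

## 5. Main results

We first prove convergence on the two classes of Definition 1.2. The argument for ellipsoids follows the pattern of the usual proof for Halpern's iteration (cf. [11]).

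**Proposition 5.1.** *Let $A=c+T(B_H)$ be an ellipsoid and $f\in\mathfrak F(X)$. Under (O), every Frank–Wolfe sequence either stops or converges in norm to $c+Tz$, where $z$ is the minimizer of $f(c+T\,\cdot)$ on $B_H$ of least norm.*

*Proof.* The method is affine invariant, so we may assume $X=H$ and $A=B_H$. Suppose that the sequence does not stop. Then $s_n=-\nabla f(x_n)/\|\nabla f(x_n)\|$, and convexity gives $\langle s_n,x_n-z\rangle\le0$. Hence

$$\begin{aligned}\|x_{n+1}-z\|^2&\le\|x_n-z\|^2-2\gamma_n\langle x_n,x_n-z\rangle+4\gamma_n^2\\&\le(1-\gamma_n)\|x_n-z\|^2+\gamma_n\big(2\langle z,z-x_n\rangle+4\gamma_n\big).\end{aligned}$$

By Lemma 2.4, all weak cluster points of $\{x_n\}$ are solutions. Since $z$ is the projection of $0$ onto the solution set, $\limsup\langle z,z-x_n\rangle\le0$. Now apply (2.1). ∎

**Proposition 5.2.** *If $A$ is a strictly convex planar set and $f\in\mathfrak F(X)$, then every Frank–Wolfe sequence converges under (O).*

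*Proof.* We may assume $X=\mathbb R^2$ and that the sequence does not stop. Let $S$ be the solution set, $g_n:=\nabla f(x_n)/|\nabla f(x_n)|$, and $\pi(g)$ the minimizer of $\langle g,\cdot\rangle$ on $A$. Then $x_n\notin S$, $s_n=\pi(g_n)$, and $\langle g_n,x_n-z\rangle\ge0$ for all $z\in S$. By compactness of the circle, if $x_n$ is close to a given $z\in S$, then $g_n$ is close to an outer unit normal of $S$ at $z$.

The cluster set $\Omega$ of $\{x_n\}$ lies in $\partial S$. It is connected because $x_{n+1}-x_n\to0$. Suppose that it has more than one point.

First let $\operatorname{int}S\ne\emptyset$. Since $\Omega$ is uncountable and $S$ has at most countably many corners, there is $z\in\Omega$ at which $S$ has a unique outer unit normal $\nu$. We have $\langle\nu,\pi(\nu)-z\rangle<0$. Take a closed disc $B$ centered at $\pi(\nu)$ on which $\langle\nu,\cdot-z\rangle<0$. There is a neighborhood $W$ of $z$ such that $s_n\in B$ whenever $x_n\in W$. Because $\nu$ is the only unit normal, we can choose $t\in(0,1)$ so small that

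$$(1-t)z+tB\subset\operatorname{int}S,\qquad B(z,3t\operatorname{diam}A)\subset W.$$

Let $x_n\to z$ along a subsequence, and let $n'$ be the first index with $t_n:=1-\prod_{n\le k<n'}(1-\gamma_k)\ge t$. Then $t_n\to t$, and eventually $x_n,\dots,x_{n'}\in W$. Thus $x_{n'}\in(1-t_n)x_n+t_nB$. It follows that $\Omega$ meets $\operatorname{int}S$, a contradiction.

Now let $S$ be a segment with unit normal $\nu$, so that $\Omega$ is a subsegment. The line through $\pi(\nu)$ and $\pi(-\nu)$ is not parallel to $S$. Let $\ell$ be an affine function vanishing exactly on that line. After changing its sign if necessary, $\ell(z)>0$ at some relative interior point $z$ of $\Omega$.

For $x_n$ near $z$, the point $s_n$ is near $\pi(\nu)$ or $\pi(-\nu)$, so $\ell(x_{n+1})<\ell(x_n)$. However, $\ell$ takes values on both sides of $\ell(z)$ on $\Omega$. Hence $\ell(x_n)\le\ell(z)<\ell(x_{n+1})$ for infinitely many $n$, and those $x_n$ tend to $z$. This is again a contradiction. ∎

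**Theorem 5.3.** *Let $A$ be a nonempty weakly compact convex set in a Banach space $X$, and fix a rule (O). Then the following statements are equivalent:*

(i) *For every $f\in\mathfrak F(X)$, every Frank–Wolfe sequence converges in norm.*

(ii) *For every $f\in\mathfrak F^\infty(X)$ and every $x_0\in A$, at least one Frank–Wolfe sequence starting at $x_0$ converges weakly.*

(iii) *$A$ is an ellipsoid or a strictly convex planar set.*

*Proof.* Propositions 5.1 and 5.2 give (iii)⇒(i), and (i)⇒(ii) is clear.

Assume (ii). By Proposition 3.3(ii), every functional that is nonconstant on $A$ has a unique minimizer on $A$. This proves (iii) when $\dim A\le2$.

Let $\dim A\ge3$, and let $Z\subset X^*$ be the subspace of functionals constant on $A$. Take $e_1,e_2,e_3\in X^*$ linearly independent modulo $Z$, and put $P:=(e_1,e_2,e_3):X\to\mathbb R^3$. Then $P(A)$ is a compact strictly convex body. For $f\in\mathfrak F^\infty(\mathbb R^3)$, the map $P$ sends each Frank–Wolfe sequence of $f\circ P$ on $A$ to a Frank–Wolfe sequence of $f$ on $P(A)$, with the same gaps. By (ii) and Proposition 4.1, $P(A)$ is an ellipsoid.

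Define

$$c(x^*):=\tfrac12\big(\sigma_A(x^*)-\sigma_A(-x^*)\big),\qquad q(x^*):=\tfrac12\big(\sigma_A(x^*)+\sigma_A(-x^*)\big).$$

On $\operatorname{span}\{e_1,e_2,e_3\}+Z$, the function $c$ is linear and the seminorm $q$ satisfies the parallelogram law. Any two functionals lie in a subspace of this form, so both properties hold on $X^*$. Since $c\le\sigma_A$ and $A$ is weak\* compact in $X^{**}$, the separation theorem gives $c\in A$.

Let $H$ be the Hilbert space obtained by completing $(X^*/Z,q)$, and let $J:X^*\to H$ be the natural map. It is bounded and has dense range, so $T:=J^*:H\to X^{**}$ is bounded and injective. The weak\* compact convex sets $T(B_H)$ and $A-c$ both have support function $q$ on $X^*$, so they coincide. Thus $T$ maps into $X$ and $A=c+T(B_H)$. ∎

**Theorem 5.4.** *Let $A$ be a nonempty weakly compact convex set contained in no closed hyperplane of $X$, and fix one of the rules (O), (S), (E). Then the following statements are equivalent:*

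(i) *$A$ is differentiable.*

(ii) *For every $f\in\mathfrak F(X)\cap\mathfrak C(X|A)$, every Frank–Wolfe sequence with the fixed rule converges in norm.*

(iii) *For every $f\in\mathfrak F(X)\cap\mathfrak C(X|A)$, every Frank–Wolfe sequence with rule (S) satisfies $h_n=o(1/n)$.*

*Moreover, (ii) holds with weak convergence in place of norm convergence if and only if every nonzero functional has a unique minimizer on $A$.*

*Proof.* Every nonzero functional is nonconstant on $A$. Hence Lemma 2.1 and Proposition 3.3 give (ii)⇒(i), (iii)⇒(i), and the necessity in the last assertion. Lemmas 2.1 and 2.4 give (i)⇒(ii).

Let $z$ minimize $f\in\mathfrak F(X)\cap\mathfrak C(X|A)$ on $A$. Then $u:=f'(z)\ne0$, and every solution belongs to $A_u$. If $A_u$ is a singleton, weak compactness and Lemma 2.4 show that $x_n\to z$ weakly. This completes the last assertion.

The implication (i)⇒(iii) is essentially due to Dunn [4], and we include the short argument. Assume that the sequence does not stop. Since $x_n\to z$, we have $f'(x_n)\to u$, so $\{s_n\}$ is a minimizing sequence for $u$. Therefore $s_n\to z$. By (2.2),

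$$\frac1{h_{n+1}}-\frac1{h_n}\ge\frac12\min\Big\{\frac1{h_n},\ \frac1{L\|s_n-x_n\|^2}\Big\}\to\infty,$$

and so $nh_n\to0$. ∎

For open-loop steps, the two theorems together remove the hyperplane assumption.

**Corollary 5.5.** *Fix a rule (O). All Frank–Wolfe sequences of all $f\in\mathfrak F(X)\cap\mathfrak C(X|A)$ converge in norm if and only if $A$ is differentiable, an ellipsoid, or a strictly convex planar set.*

*Proof.* Sufficiency follows from Lemmas 2.1 and 2.4 and Theorem 5.3. For necessity, by Theorem 5.4 we may assume that some $u\ne0$ is constant on $A$. Given $f\in\mathfrak F(X)$ and a minimizer $z$ on $A$, choose $t$ with $f'(z)+tu\neq0$. Then $f+tu\in\mathfrak C(X|A)$ has the same Frank–Wolfe sequences as $f$. So Theorem 5.3(i) holds. ∎

**Corollary 5.6.** *Let $X$ be reflexive with $\dim X\ge3$, and fix a rule (O). The norm of $X$ comes from an inner product if and only if, for every $f\in\mathfrak F(X)$, all Frank–Wolfe sequences on the unit ball converge weakly.*

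*Proof.* Apply Theorem 5.3. If the unit ball equals $c+T(B_H)$, symmetry gives $c=0$, and $T$ is an isometry onto $X$. ∎

**Remark.** On a unit ball, the method is normalized steepest descent with weight decay (cf. [12]). In dimension at least three, Corollary 5.6 says that under (O) this iteration converges for all smooth convex objectives only when the norm is Euclidean.

Theorem 5.3 concerns open-loop steps only. The construction of section 4 uses step sizes that do not depend on the objective, and (Q2) for the rules (S) and (E) is not settled here.
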